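\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\jj}{\mathrm j}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\dist}{\operatorname{dist}}

\title{How many underactuated manipulators can keep a formation?\\ Generic limits for two-link arms with flexible joints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing controllers for the end-effector formation of planar two-link manipulators with flexible joints accommodate at most three underactuated agents. The number three comes from counting equilibria. We ask whether it remains a limit when the joints, and the formation itself, may keep moving with bounded angles and velocities. We prove that, for almost all parameters, four underactuated manipulators cannot keep the shape on any time interval, whatever the inputs. The error is at least of order $1/U$ for large $U$, where $U$ bounds the torques of the active-passive (AP) manipulators among the four. For four passive-active manipulators it is bounded below regardless of the torques. For AP manipulators the order $1/U$ is attained. If the arms are nondegenerate and an infinitesimally rigid shape fits in explicit enlarged workspaces, a distributed model-based controller locally brings any number of them within $O(1/U)$ of the shape. The error tends to zero if the torques may grow without bound, however slowly. We also find the exact constant in the $1/U$ law for one AP manipulator.
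\end{abstract}

\section{Introduction}

Many cooperative tasks require the end-effectors of several manipulators to keep a prescribed shape. Wu et al.\ \cite{Wu} achieve this for fully-actuated manipulators by distributed virtual springs. Peng, Jayawardhana and Xin \cite{PJX0,PJX} extend the method to planar two-link manipulators that have lost an actuator. In \cite{PJX} each joint carries a torsional spring. An underactuated manipulator is active-passive (AP) if only its base joint is driven, and passive-active (PA) if only its second joint is driven.

When such a manipulator is at rest, its passive spring is relaxed and its end-effector lies on a circle. A planar shape has three degrees of freedom, and each circle removes one. For this reason the design in \cite{PJX} accommodates at most three underactuated agents, and we know of no design that goes further. However, this count concerns only equilibria. A task that prescribes the shape does not forbid the joints from vibrating or the formation from swinging. This paper asks whether such motions allow more than three underactuated agents.

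Moving a passive joint by shaking an active one is an established idea. It has been applied to single manipulators in \cite{NSK,Hong,Yabuno}, and general theories are given in \cite{Bullo,BR}. The underlying difference between the two types is also known: without springs, the constraint of the PA manipulator is integrable and that of the AP manipulator is not \cite{ON}. To our knowledge, these works neither exclude moving formations nor determine the best accuracy under a torque bound.

We make three contributions, all for motions with bounded joint angles and velocities. Firstly, we prove a lower bound for every controller, centralized or not (Theorem \ref{thm:limit}). For almost all parameters, four underactuated manipulators have a formation error of at least $\gamma/(1+U)$, where $U$ bounds the torques of the AP ones among them. Thus three is the generic limit under bounded torques, and it remains the limit for PA manipulators under unbounded torques. For any prescribed nondegenerate arms, for instance identical ones, the same bound holds for six agents and almost all base poses. The main step shows that, apart from circular motions, the timed path of an end-effector locally determines the base position and the link lengths. The problem resembles Saari's conjecture, where complex algebraic geometry \cite{Moeckel} and genericity \cite{SS} are also used to exclude overdetermined motions.

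Secondly, we show that AP manipulators escape the limit as the torque grows (Theorem \ref{thm:control}). We determine the positions at which an end-effector can be held asymptotically. For an AP manipulator they fill the kinematic annulus except for two circles. When the arms are nondegenerate and an infinitesimally rigid shape fits in these sets, a distributed controller locally achieves the matching error $O(1/U)$, for any number of AP agents. This part uses standard averaging.

Thirdly, for one AP manipulator near a holdable configuration with a deflected spring, we prove that the least steady-state error is $(\Gamma+o(1))/U$, and we give $\Gamma$ in closed form (Theorem \ref{thm:sharp}).

Section \ref{sec:pre} sets up the model and the problem, and Section \ref{sec:main} contains the results. Section \ref{sec:ex} treats an example for which \cite{PJX} found no reachable shape. Section \ref{sec:con} concludes.

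\section{Preliminaries and Problem Formulation}\label{sec:pre}

\emph{Notation:} We identify the plane with $\C$ and write $\jj=\sqrt{-1}$. ``Almost all'' refers to Lebesgue measure. Dimensions refer to countable unions of globally subanalytic sets, for which we use the following facts \cite{DM}. Such a set is a countable union of connected analytic manifolds, and a finite union if it is itself globally subanalytic. If its projection has dimension $a$ and all fibres have dimension at most $b$, then it has dimension at most $a+b$. If it has dimension $a$, then its fibre over almost every point of $\R^m$ has dimension at most $a-m$, and is empty when $a<m$.

\subsection{Manipulator Dynamics and Kinematics}

We use the model of \cite{PJX}, and omit the agent index $i$ when one manipulator is discussed. The joint angles $q=(q_1,q_2)\in\R^2$ satisfy
\begin{equation}\label{dyn}
M(q)\ddot q+C(q,\dot q)\dot q+\mathbf Kq=u,
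\end{equation}
where $\mathbf K$ is diagonal and positive definite, and
\[
M=\begin{bmatrix}\alpha_1+\alpha_2+2\alpha_3\cos q_2&\alpha_2+\alpha_3\cos q_2\\ \alpha_2+\alpha_3\cos q_2&\alpha_2\end{bmatrix},\qquad
C=\alpha_3\sin q_2\begin{bmatrix}-\dot q_2&-\dot q_1-\dot q_2\\ \dot q_1&0\end{bmatrix}.
\]
Here $\alpha_1,\alpha_2,\alpha_3>0$ and $\alpha_1\alpha_2>\alpha_3^2$. Inputs are measurable and locally bounded. The end-effector position is
\begin{equation}\label{kin}
x=c+L_1e^{\jj\theta_1}+L_2e^{\jj\theta_2},\qquad \theta_1=q_1+\beta,\quad\theta_2=\theta_1+q_2,
\end{equation}
with Jacobian $J=\partial x/\partial q$. We call $(c,\beta)$ the \emph{base pose}. Our $\beta$ exceeds that of \cite{PJX} by $\pi/2$.

For an underactuated manipulator, let $q^{\rm a}$ and $q^{\rm u}$ be the active and passive angles. Thus $q^{\rm u}=q_2$ for AP and $q^{\rm u}=q_1$ for PA. Let $K$ be the passive stiffness, $\eta(q)$ the passive row of $M$, and $p=\eta\dot q$. The passive row of \eqref{dyn} is
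\begin{equation}\label{mom}
\dot p=B(q,\dot q)-Kq^{\rm u},\qquad
B=\begin{cases}-\alpha_3\sin q_2\,\dot q_1(\dot q_1+\dot q_2)&\text{(AP)},\\ 0&\text{(PA)}.\end{cases}
\end{equation}
Equivalently,
\begin{align}
\alpha_2\ddot\theta_2+\alpha_3(\ddot\theta_1\cos q_2+\dot\theta_1^2\sin q_2)+Kq_2&=0\qquad\text{(AP)},\label{AP}\\
\tfrac{d}{dt}(M_{11}\dot\theta_1+M_{12}\dot q_2)+K(\theta_1-\beta)&=0\qquad\text{(PA)}.\label{PA}
\end{align}
The \emph{parameter} $P\in\R^9$ of the manipulator consists of its base pose and its \emph{mechanical parameters} $(L_1,L_2,\alpha_1,\alpha_2,\alpha_3,K)$. The following nondegeneracy assumption is in force throughout. It excludes a null set.

\begin{assumption}\label{ass}
Every underactuated manipulator has $L_1\ne L_2$. Every AP manipulator has $\alpha_3L_2\ne\alpha_2L_1$. Every PA manipulator has
\[
\alpha_2\ne\alpha_3,\qquad(\alpha_1\pm\alpha_3)L_2\ne(\alpha_3\pm\alpha_2)L_1,\qquad(\alpha_1+\alpha_2)L_1L_2\ne\alpha_3(L_1^2+L_2^2).
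\]
\end{assumption}

Let $f(q)\in\R^2$ satisfy $\eta f=0$ and have active component $1$, and put $d=Jf\in\C$. The matrix $J$ is singular only when $\cos q_2=\pm1$. Its kernel is then spanned by $(\dot\theta_1,\dot\theta_2)=(L_2,\mp L_1)$, on which $\eta$ is nonzero by Assumption \ref{ass}. Hence $d$ never vanishes. Also, since $L_1\ne L_2$, the map $q\mapsto x$ has discrete fibres.

For an AP manipulator, write $v=\dot q_1$ and let $u$ denote the scalar torque. Then \eqref{dyn} becomes
\begin{equation}\label{APstate}
\dot q=fv+\begin{bmatrix}0\\p/\alpha_2\end{bmatrix},\qquad
\dot p=G(q_2)v^2-\frac{\alpha_3}{\alpha_2}pv\sin q_2-Kq_2,\qquad
\mu\dot v=u-\rho,
\end{equation}
where $G=\alpha_3^2\sin(2q_2)/(2\alpha_2)$, $\mu=\det M/\alpha_2$ and $\rho=f^{\rm T}(C\dot q+\mathbf Kq)$.

\subsection{Formation Graph and Problem Description}

Consider $N$ manipulators, each fully-actuated, AP or PA, with stacked angles $q$ and stacked end-effector positions $x\in\C^N$. Fix $x^*\in\C^N$ with pairwise distinct entries. The positions with the desired shape form the three-dimensional manifold
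\[
\mathcal S=\{e^{\jj\vartheta}x^*+a\mathbf 1_N:\ \vartheta\in\R,\ a\in\C\}.
\]
Neighbors are specified by an undirected graph $\mathcal G$ with edge set $\mathcal E$. If $(\mathcal G,x^*)$ is infinitesimally rigid, then every configuration near $\mathcal S$ with the edge lengths of $x^*$ lies in $\mathcal S$ \cite{AR}. We call a solution \emph{bounded} if $(q,\dot q)$ is bounded, that is, if its mechanical energy is bounded.

\begin{problem}\label{prob}
With more than three underactuated manipulators, can a bounded solution satisfy $\dist(x(t),\mathcal S)\to0$? How small can this error be made with torques of magnitude at most $U$?
\end{problem}

Unlike \cite[Problem 2.1]{PJX}, Problem \ref{prob} does not require $\dot q\to0$. It also allows $x(t)$ to move along $\mathcal S$ forever.

\section{Limits and Distributed Formation Controller}\label{sec:main}

\subsection{The Holdable Space}

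Call a configuration $q^\rf$ of an underactuated manipulator \emph{holdable} if its passive angle is zero, or if the manipulator is AP and
\begin{equation}\label{vib}
q_2^\rf\sin 2q_2^\rf>0.
\end{equation}
Every configuration of a fully-actuated manipulator is called holdable. Let $\mathcal H$ be the set of end-effector positions of holdable configurations. For a PA manipulator it is a circle. For an AP manipulator, taking $q_2^\rf\in[0,\pi/2)\cup(\pi,3\pi/2)$ gives
\[
\mathcal H=\{x:\ |L_1-L_2|<|x-c|\le L_1+L_2,\ \ |x-c|^2\ne L_1^2+L_2^2\}.
\]

\begin{lemma}\label{lem:hold}
If the end-effector of a bounded solution converges, then its limit lies in $\mathcal H$.
\end{lemma}

\begin{proof}
Only the underactuated case needs proof. The limit set of $q(t)$ is connected and lies in a discrete fibre, so $q(t)$ tends to some $q^\rf$. By \eqref{mom}, $p$ is Lipschitz. For each $h>0$ we have $\int_t^{t+h}p=\eta(q^\rf)(q(t+h)-q(t))+o(1)\to0$, so $p\to0$. Now average $\dot p$ over $[0,T]$ and let $T\to\infty$. For PA this gives $q_1^\rf=0$. For AP, \eqref{APstate} gives $G(q_2^\rf)\,T^{-1}\int_0^Tv^2\to Kq_2^\rf$, so $q_2^\rf=0$ or \eqref{vib} holds.
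\end{proof}

\subsection{Manipulators that Trace a Given Path}

To treat moving formations, we need to know how many manipulators can follow the same path. A \emph{motion} is a real-analytic solution of \eqref{AP} or \eqref{PA} on an interval. We say that $P$ \emph{traces} a path $x(t)$ if, on some subinterval, $x(t)$ is the end-effector position of a motion with parameter $P$.

\begin{lemma}\label{lem:ident}
Let $P(s)$ and $q(s,t)$ be real-analytic for $s$ near $0$. Suppose that $q(s,\cdot)$ is a motion with parameter $P(s)$ whose end-effector path does not depend on $s$. If none of $\theta_1,\theta_2,q_2$ is constant in $t$ at $s=0$, then $c$, $L_1$ and $L_2$ do not depend on $s$.
\end{lemma}

We sort motions into four types.
\begin{description}
\item[Type 0:] $q$ is constant.
\item[Type 1:] $q$ is not constant, but one of $\theta_1,\theta_2,q_2$ is.
\item[Type 2:] none of $\theta_1,\theta_2,q_2$ is constant, the manipulator is AP, and $\ddot\theta_1\cos q_2+\dot\theta_1^2\sin q_2=\kappa q_2$ for a constant $\kappa$.
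\item[Type 3:] all other motions.
\end{description}

\begin{lemma}\label{lem:types}
Let $(m_0,m_1,m_2)=(1,3,5)$ and $(n_1,n_2,n_3)=(3,5,6)$.
\begin{enumerate}
\item[(a)] On some subinterval, a motion of type $r\le2$ is generated by one of countably many autonomous analytic systems with $m_r$ state variables, depending analytically on $P$.
\item[(b)] The parameters that trace a given analytic path by a motion of type $r\ge1$ form a set of codimension at least $n_r$ in $\R^9$.
\item[(c)] For fixed mechanical parameters, the base poses that trace a given nonconstant analytic path form a set of codimension at least $2$ in $\R^3$.
\end{enumerate}
\end{lemma}

Appendices \ref{appA} and \ref{appB} prove these two lemmas.

\subsection{The Limit for Arbitrary Controllers}

\begin{theorem}\label{thm:limit}
Let $I$ be a set of underactuated manipulators in the group. The conclusion below holds
\begin{enumerate}
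\item[(a)] if $|I|=4$, for almost all parameters $(P_i)_{i\in I}$;
\item[(b)] if $|I|=6$, for all mechanical parameters satisfying Assumption \ref{ass} and almost all base poses.
\end{enumerate}
For all $R,T>0$ there is $\gamma>0$ such that every solution on $[0,T]$ with $\|(q_i,\dot q_i)\|\le R$ for $i\in I$ satisfies
\begin{equation}\label{lower}
\max_{0\le t\le T}\dist(x(t),\mathcal S)\ge\frac{\gamma}{1+U}.
\end{equation}
Here $U$ is the essential supremum of the torque magnitudes of the AP manipulators in $I$, and $U=0$ if there are none.
\end{theorem}

\begin{remark}
Apply \eqref{lower} on $[t,t+T]$ and let $t\to\infty$. For almost all parameters, a bounded solution with bounded torques cannot approach $\mathcal S$ if four agents are underactuated. If four agents are PA, no bounded solution approaches $\mathcal S$, whatever the torques. Some genericity is necessary: identical arms with equal $\beta_i$ and with $c_i=x_i^*$ keep the shape by moving in unison.
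\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Discarding the other agents does not increase the error, so assume that $I$ is the whole group and $N\in\{4,6\}$. In this proof subscripts label agents. For fixed $R$, $T$, error level and torque bounds, the parameters that admit a solution form a closed set, by the Arzel\`a--Ascoli theorem. Hence the parameters for which the theorem fails form a Borel set, and we may use Fubini's theorem to show that it is null.

\emph{Step 1: singular configurations.}
Let $\mathcal Q=\{q:x(q)\in\mathcal S\}$. The tangent vectors of $\mathcal S$ are the vectors $(\xi(x_i))_i$, where $\xi(x)=a+\jj bx$, $a\in\C$, $b\in\R$, is a rigid velocity field. On the three-dimensional space of these fields, define the nonzero linear forms
\[
\ell_i(\xi)=\operatorname{Im}\big(\overline{d_i}\,\xi(x_i)\big).
\]
Let $\Sigma\subset\mathcal Q$ be the closed set on which they have rank less than $3$. For $q\in\mathcal Q$, let $\Pi$ be the orthogonal projection onto the normal space of $\mathcal S$ at $x(q)$, and define
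\[
\Lambda(q)w=\big(\Pi(J_iw_i)_i,\ (\eta_iw_i)_i\big),\qquad w\in\R^{2N}.
\]
A vector in its kernel has $w_i\in\R f_i$ and $J_iw_i=\xi(x_i)$ for some $\xi$. Since $d_i\ne0$, the kernel of $\Lambda$ is isomorphic to the common kernel of the $\ell_i$.

Fix the mechanical parameters. The base poses range over $\R^{3N}$. A pair consisting of base poses and a point of $\mathcal Q$ is determined by $x\in\mathcal S$, $q$ and $(\beta_i)$, because \eqref{kin} then gives $c_i$. We count three kinds of pairs.
\begin{itemize}
\item Pairs in which all passive angles vanish have dimension $3+2N<3N$.
\item Consider pairs with $q\in\Sigma$ and $k$ vanishing passive angles. Choose $x$, $q$, and a common null field $\xi\ne0$ up to scale. This takes $3+(2N-k)+2$ parameters. Changing $\beta_i$ rotates $d_i$, so $\ell_i(\xi)=0$ fixes $\beta_i$ modulo $\pi$ unless $\xi(x_i)=0$. The latter happens for at most one $i$. It frees one $\beta_i$ but removes both parameters of $\xi$. So the dimension is at most $2N+5-k$.
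\item If the $\ell_i$ have rank $1$, then each of them annihilates the rotation about every $x_l$. Thus $d_i\perp x_i-x_l$, which fixes every $\beta_i$ modulo $\pi$. The dimension is at most $3+2N<3N$.
\end{itemize}
Therefore the following hold for almost all base poses. No point of $\mathcal Q$ has all passive angles zero. If $N=6$, then $\Sigma$ is empty. If $N=4$, then the part of $\Sigma$ where $k$ passive angles vanish has dimension at most $1-k$, and $\dim\ker\Lambda=1$ on $\Sigma$. None of these objects depends on the stiffnesses.

\emph{Step 2: a limit trajectory.}
Suppose that \eqref{lower} fails for some $R,T$ and every $\gamma$. Then there are solutions $q^n$, with errors $\varepsilon_n$ and torque bounds $U_n$, such that $\varepsilon_n(1+U_n)<n^{-2}$. By \eqref{mom}, the functions $(q^n,p^n)$ are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly to a Lipschitz pair $(q,p)$ with $q(t)\in\mathcal Q$. From now on we work on $[0,T/2]$. Put
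\[
h_n=\frac1{n(1+U_n)},\qquad w^n(t)=\frac{q^n(t+h_n)-q^n(t)}{h_n}.
\]
Then $w^n$ is bounded and converges weakly-$*$ to $\dot q$.

Since $w^n$ is an average of $\dot q^n$, we have $\eta_i(q^n_i)w_i^n=p_i^n+O(h_n)$. The points $x(q^n(t))$ and $x(q^n(t+h_n))$ lie within $\varepsilon_n$ of $\mathcal S$ and within $O(h_n)$ of each other. So their difference quotient is within $O(h_n+\varepsilon_n/h_n)=O(1/n)$ of the tangent space at the point of $\mathcal S$ nearest to $x(q^n(t))$. Consequently,
\begin{equation}\label{Lam}
\Lambda(q)w^n\to(0,p)\ \text{ uniformly},\qquad\Lambda(q)\dot q=(0,p)\ \text{ a.e.}
\end{equation}
For an AP agent, $\ddot q_i^n=O(1+U_n)$, so $w_i^n-\dot q_i^n=O(1/n)$. For a PA agent, $B_i=0$. In both cases, uniformly in $t$,
\begin{equation}\label{pn}
\dot p_i^n=B_i(q_i,w_i^n)-K_iq_i^{\rm u}+o(1).
\end{equation}

\emph{Step 3: the limit cannot stay in $\Sigma$.}
Here $N=4$, and we exclude a null set of stiffnesses $(K_1,\dots,K_4)$. Suppose that $q(t)\in\Sigma$ for all $t$, and let the continuous unit vector $\chi$ span $\ker\Lambda(q(t))$. By \eqref{Lam}, $w^n=\dot q+\lambda_n\chi+o(1)$, where the scalar functions $\lambda_n$ are bounded and tend weakly-$*$ to zero. Along a subsequence, $\lambda_n^2$ has a weak-$*$ limit $\lambda$. Since $B_i$ is quadratic in the velocity, \eqref{pn} gives
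\begin{equation}\label{relaxed}
K_iq_i^{\rm u}=B_i(q_i,\dot q_i)+\lambda B_i(q_i,\chi_i)-\dot p_i\quad\text{a.e.}
\end{equation}

If $q$ is constant, then $p=0$ and $K_iq_i^{\rm u}=\lambda B_i(q_i,\chi_i)$. If $k\le1$ passive angles vanish, the other $4-k$ stiffnesses are functions of $(q,\lambda)$, which ranges over a set of dimension at most $2-k$. Such stiffnesses form a null set.

Suppose that $q$ is not constant. The part of $\Sigma$ in a closed ball is a finite union of points and analytic arcs $\sigma(s)$. We can choose the arcs so that no passive angle vanishes on them, and so that each $a_i(s)=\eta_i\sigma_i'(s)$ vanishes identically or nowhere. On some interval, $q(t)=\sigma(s(t))$ with $s$ Lipschitz and nonconstant, and $p_i=a_i(s)\dot s$. If some $a_i$ is nonzero, then $\dot s$ is Lipschitz and $\dot p_i=a_i\ddot s+a_i'\dot s^2$ for all $i$. Otherwise the same formula holds with $\ddot s$ replaced by $0$. Dividing \eqref{relaxed} by $q_i^{\rm u}$ gives
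\[
(K_1,\dots,K_4)=\Phi(s,\dot s,\ddot s,\lambda)\quad\text{a.e.},
\]
where $\Phi$ is one of countably many analytic maps of four variables that do not depend on the stiffnesses. By Sard's theorem, almost every value of $\Phi$ has a discrete preimage. For such a value, $s$ takes countably many values outside a null set of times. Being Lipschitz, it is constant, a contradiction.

\emph{Step 4: the limit cannot leave $\Sigma$.}
Suppose that $q(t)\notin\Sigma$ on a compact interval. There $\Lambda$ is injective. By \eqref{Lam}, $\dot q$ is an analytic function of $(q,p)$ and $w^n\to\dot q$ uniformly. By \eqref{pn}, every agent satisfies \eqref{mom}. Thus $(q,p)$ solves an analytic differential equation, and every $q_i$ is a motion. If $q$ were constant, all passive angles would vanish, contrary to Step 1. So the formation moves, and at most one agent has type 0.

We use the following count. Suppose that, on a subinterval and up to a time shift, the path $x(t)\in\mathcal S$ belongs to one of countably many families that depend analytically on the parameters of certain agents and on $m$ further real numbers. Suppose that, for each member of a family, tracing it confines the parameters of the remaining agents to a set of codimension greater than $m$. Then the admissible pairs of parameters and members have smaller dimension than the parameter space, and they project to a null set. (The sets involved are countable unions of globally subanalytic sets; see Appendix \ref{appB}.)

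Two constructions give such families.
\begin{description}
\item[F1.] Three of the forms, say $\ell_1,\ell_2,\ell_3$, are independent on a subinterval. The $6\times6$ matrix $\Lambda$ of these three agents is then invertible. So their configurations with the correct shape locally form a three-dimensional manifold, and $(p_1,p_2,p_3)$ determines the velocity. With \eqref{mom}, this is an autonomous analytic system of dimension $6$ that involves only $P_1,P_2,P_3$. Its nonconstant orbits are parametrized by countably many transversals. Hence $m=5$.
\item[F2.] Suppose that agent $4$ has type $r\le2$. The rotation about $x_4$ is annihilated by $\ell_4$, so some other form, say $\ell_1$, does not annihilate it. This means that $d_1$ is not perpendicular to $x_1-x_4$. The constraint $|x_1-x_4|=|x_1^*-x_4^*|$ therefore confines $q_1$ to a regular curve, and its time derivative together with $\eta_1\dot q_1=p_1$ determines $\dot q_1$. So agent $1$ adds two state variables to the system in Lemma \ref{lem:types}(a). The result involves only $P_1,P_4$, and $(x_1,x_4)$ determines $x$. Removing the time shift gives $m=m_r+1$.
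\end{description}
In case (a), let $r$ be the least type of the four agents. If $r\le2$, label an agent of this type as $4$ and use F2. The two remaining agents have type at least $\max(r,1)$. If $r=3$, use F1. Lemma \ref{lem:types}(b) gives
\[
\begin{array}{l|cccc}
\text{least type }r&0&1&2&3\\\hline
\text{size }m\text{ of the family}&2&4&6&5\\
\text{codimension, at least}&3+3&3+3&5+5&6
\end{array}
\]
In case (b), use Lemma \ref{lem:types}(c). If all six agents move, F1 gives $m=5$ against codimension $3\cdot2$. If one is at rest, F2 gives $m=2$ against codimension $4\cdot2$. The codimension exceeds $m$ in every case.

Outside a null set of parameters, Steps 3 and 4 together contradict Step 2.
\end{proof}

\subsection{Controller Design and Stability Analysis}

Let $q^\rf$ consist of holdable configurations with $x(q^\rf)\in\mathcal S$. Call the AP agents that satisfy \eqref{vib} \emph{vibrating}. We adapt the virtual end-effectors of \cite{PJX}. Each agent keeps a virtual configuration $\widehat q_i$ as a controller state and sends $\widehat x_i=x_i(\widehat q_i)$ to its neighbors. The virtual passive angle of a non-vibrating underactuated agent is frozen at zero. All other virtual angles follow the distributed gradient law
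\begin{equation}\label{virtual}
\dot{\widehat q}=-\nabla V(\widehat q),\qquad V=\frac12\sum_{(i,l)\in\mathcal E}\big(|\widehat x_i-\widehat x_l|^2-|x_i^*-x_l^*|^2\big)^2.
\end{equation}
A non-vibrating agent, with stiffness $K^{\rm a}$ at its active joints, applies
\begin{equation}\label{PD}
u^{\rm a}=K^{\rm a}q^{\rm a}-(q^{\rm a}-\widehat q^{\rm a})-\dot q^{\rm a}.
\end{equation}

For a vibrating agent, let $\psi$ be the triangle wave with $\psi(\phi)=\sqrt3\,\phi$ on $[-1,1]$ and $\psi(\phi+2)=-\psi(\phi)$. It has mean $0$ and mean square $1$. Introduce controller states $\zeta\in\R^2$ and $\nu,A\in\R$, and put
\[
y=(\zeta,q,p,\nu,A),\qquad y_*(\widehat q)=\big(0,\widehat q,0,0,A_*(\widehat q_2)\big),\qquad A_*(q_2)=\sqrt{Kq_2/G(q_2)}.
\]
With a frequency $\omega(t)$ and the phase $\phi(t)=\int_0^t\omega$, the control law is
\begin{equation}\label{ctrl}
\begin{gathered}
\dot\zeta=q-\widehat q,\qquad(\dot\nu,\dot A)=k_F\big(y-y_*(\widehat q)\big),\\
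v_d=\nu+A\psi(\phi),\qquad u=\rho+\mu(\dot v_d-v+v_d).
\end{gathered}
\end{equation}
The \emph{nominal state} is $q=\widehat q=q^\rf$, $\dot q=0$, $\zeta=0$, $\nu=0$, $A=A_*(q_2^\rf)$.

\begin{theorem}\label{thm:control}
Let Assumption \ref{ass} hold, let $(\mathcal G,x^*)$ be infinitesimally rigid, and let $q^\rf$ be as above. There are gain matrices $k_F\in\R^{2\times7}$, constants $\omega_0,R,\gamma_1>0$ and a neighborhood of the nominal state with the following property. Let $\omega\ge\omega_0$ be any $C^1$ function with $0\le\dot\omega\le1$. Then every solution of \eqref{dyn} and \eqref{virtual}--\eqref{ctrl} that starts in this neighborhood satisfies, for some $x^\infty\in\mathcal S$,
\[
\|(q,\dot q)\|\le R,\qquad\|u(t)\|\le\gamma_1\omega(t),\qquad\limsup_{t\to\infty}\|x(t)-x^\infty\|\le\lim_{t\to\infty}\frac{\gamma_1}{\omega(t)}.
\]
In particular, a constant frequency gives the error $O(1/U)$ under the torque bound $U$. If $\omega(t)\to\infty$, however slowly, then $x(t)\to x^\infty$.
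\end{theorem}

\begin{remark}
By Lemma \ref{lem:hold}, the condition $\mathcal S\cap\prod_i\mathcal H_i\ne\emptyset$ is also necessary for convergence to a point of $\mathcal S$. With at most three PA agents and any number of AP agents, it holds on a nonempty open set of parameters. Indeed, choose the PA circles through the points $x_i^*$ so that their constraints on $\mathcal S$ are independent, and place every other $x_i^*$ in the interior of $\mathcal H_i$. The implicit function theorem preserves this under perturbation. If at least four agents are underactuated, then for almost all parameters in this open set no equilibrium has the desired shape. For a fixed large $R$, Theorems \ref{thm:limit} and \ref{thm:control} show that the best steady-state error is then exactly of order $1/U$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:control}]
The function $V$ is analytic, nonnegative and zero at $q^\rf$. The \L ojasiewicz inequality gives $\|\nabla V\|\ge V^b$ near $q^\rf$ for some $b\in(0,1)$. Hence a solution of \eqref{virtual} that starts near $q^\rf$ has length at most $V(\widehat q(0))^{1-b}/(1-b)$; see \cite{AK}. It stays near $q^\rf$ and converges to a zero $\widehat q^\infty$ of $V$. By rigidity, $x^\infty:=x(\widehat q^\infty)\in\mathcal S$.

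For a non-vibrating agent, put
\[
W=\tfrac12\dot q^{\rm T}M\dot q+\tfrac12K(q^{\rm u})^2+\tfrac12\|q^{\rm a}-\widehat q^{\rm a}\|^2,
\]
omitting the middle term if it is fully-actuated. Then $\dot W\le-\|\dot q^{\rm a}\|^2+\sqrt{2W}\,\|\dot{\widehat q}\|$. Since $\dot{\widehat q}$ is integrable, $W$ is bounded and $\dot q^{\rm a}$ is square integrable. Barbalat's lemma gives $\dot q^{\rm a}\to0$. Every limit of time shifts of the solution is therefore a bounded solution with constant active angles and constant torque. Lemmas 3.1 and 3.2 of \cite{PJX} state that such a solution has $q^{\rm u}\equiv0$, provided that $\alpha_2\ne\alpha_3$ in the PA case. It is thus at rest, and \eqref{PD} shows that it equals $\widehat q^\infty$. Hence $q\to\widehat q^\infty$ for this agent.

For a vibrating agent, \eqref{APstate} and \eqref{ctrl} show that $v-v_d$ decays as $e^{-t}$. Substituting $v_d$ into \eqref{APstate} gives, on bounded sets,
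\[
\dot y=F_0(y,\widehat q)+F_1(y)\psi+F_2(y)(\psi^2-1)+O(|v-v_d|).
\]
Here $F_0,F_1,F_2$ are smooth, and $F_0$ is obtained by replacing $v$ with $\nu$ and $v^2$ with $\nu^2+A^2$. The definition of $A_*$ gives $F_0(y_*(\widehat q),\widehat q)=0$. With $(\dot\nu,\dot A)$ as inputs, the linearization of $F_0$ at the nominal state is
\[
\delta\dot\zeta=\delta q,\quad\delta\dot q_1=\delta\nu,\quad\alpha_2\delta\dot q_2=\delta p-M_{12}\delta\nu,\quad
\delta\dot p=2GA_*\delta A+(G'A_*^2-K)\delta q_2.
\]
Since $GA_*\ne0$, the function $\delta\zeta$ can be prescribed freely, and all states and inputs are linear combinations of it and its derivatives. So the linearization is controllable, and we choose $k_F$ to make it Hurwitz. Then $y_*(\widehat q)$ is an exponentially stable equilibrium of $F_0(\cdot,\widehat q)$, uniformly for $\widehat q$ near $q^\rf$.

Let $\Psi_1$ and $\Psi_2$ be the zero-mean periodic primitives of $\psi$ and $\psi^2-1$. The variable $\widetilde y=y-(F_1\Psi_1+F_2\Psi_2)/\omega$ satisfies
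\begin{equation}\label{avg}
\dot{\widetilde y}=F_0(\widetilde y,\widehat q^\infty)+O\big(\omega^{-1}+|v-v_d|+\|\widehat q-\widehat q^\infty\|\big).
\end{equation}
The perturbation is uniformly small when $\omega_0$ is large and the neighborhood is small, because $v_d(0)=\nu(0)$. A quadratic Lyapunov function of the linearization now shows that $\widetilde y$ stays near $y_*(\widehat q^\infty)$ and that $\limsup\|\widetilde y-y_*(\widehat q^\infty)\|=O(\lim\omega^{-1})$. The same holds for $y$. Finally, $u=\mu A\omega\psi'+O(1)$, which gives the torque bound.
\end{proof}

\subsection{The Optimal Accuracy of One AP Manipulator}

Let $q^\rf$ satisfy \eqref{vib}, put $x^\rf=x(q^\rf)$, and fix a neighborhood of $q^\rf$ on which $q\mapsto x$ is bi-Lipschitz. Let $\varepsilon(U)$ be the infimum of $\limsup_{t\to\infty}|x(t)-x^\rf|$ over all bounded solutions that have $|u|\le U$ and eventually stay in this neighborhood.

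\begin{theorem}\label{thm:sharp}
As $U\to\infty$, we have $U\varepsilon(U)\to\Gamma$, where, with all quantities evaluated at $q^\rf$,
\begin{equation}\label{Gamma}
\Gamma=\frac32\mu|d|A_*^2=\frac{3Kq_2\,(\alpha_1\alpha_2-\alpha_3^2\cos^2q_2)}{\alpha_3^2\sin2q_2}
\sqrt{L_1^2\sin^2q_2+\Big(L_1-\frac{\alpha_3L_2}{\alpha_2}\Big)^2\cos^2q_2}.
\end{equation}
Periodic solutions of the closed loop with \eqref{ctrl} attain this limit.
\end{theorem}

\begin{proof}
The second expression follows from $d=\jj\big(L_1e^{\jj\theta_1}-\frac{\alpha_3}{\alpha_2}L_2\cos q_2\,e^{\jj\theta_2}\big)$. Below, $f,d,\mu,A_*$ denote their values at $q^\rf$.

For the upper bound, use \eqref{ctrl} with constant $\omega$, $\widehat q=q^\rf$ and $v=v_d$. By \eqref{avg}, an ellipsoid of radius $O(1/\omega)$ about $y_*$ is positively invariant. Brouwer's theorem gives a solution of period $4/\omega$ in it. Along this solution $\dot q=A_*f\psi+O(1/\omega)$, and $q-q^\rf$ has mean zero because $\zeta$ is periodic. Hence $q-q^\rf=A_*f\Psi_1/\omega+O(\omega^{-2})$. Since $\max|\Psi_1|=\sqrt3/2$ and $|\psi'|=\sqrt3$,
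\[
|x-x^\rf|\le\frac{\sqrt3A_*|d|}{2\omega}+O(\omega^{-2}),\qquad|u|\le\sqrt3\mu A_*\omega+O(1).
\]
Eliminating $\omega$ gives $\varepsilon(U)\le\Gamma/U+O(U^{-2})$.

For the lower bound, consider an admissible solution with $|x-x^\rf|\le\varepsilon\le2\Gamma/U$ for $t\ge t_0$. Then $q-q^\rf=O(\varepsilon)$. Put $Z=\sup_{t\ge t_0}\|\dot q\|$. Landau's inequality $\|g'\|_\infty^2\le4\|g\|_\infty\|g''\|_\infty$ on a half-line and \eqref{dyn} give $Z^2=O(\varepsilon(U+1+Z^2))$. So $Z=O(1)$ for large $U$, and hence $\dot p=O(1)$. Integrating $p=\eta(q^\rf)\dot q+O(\varepsilon)$ over intervals of length $\sqrt\varepsilon$ now gives $p=O(\sqrt\varepsilon)$.

Let $g$ be the component of $x-x^\rf$ in the direction of $d$. By \eqref{APstate} and $\varepsilon U=O(1)$, there is a constant $b=|d|U/\mu+O(1)$ such that
\[
|g|\le\varepsilon,\qquad\dot g=|d|v+O(\sqrt\varepsilon),\qquad|\ddot g|\le b.
\]
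Write $\langle\cdot\rangle$ for long-time averages, taken along a sequence of horizons for which they converge. Averaging $\dot p$ in \eqref{APstate} gives $\langle v^2\rangle=A_*^2+O(\sqrt\varepsilon)$. For large $t$, Taylor's formula with the step $\pm\dot g/b$ gives $|g|+\dot g^2/(2b)\le\varepsilon$. Integration by parts gives $\langle\dot g^2\rangle=-\langle g\ddot g\rangle\le b\langle|g|\rangle$. Together these imply
\[
\langle\dot g^2\rangle\le\tfrac23b\varepsilon,
\]
a mean-square Landau--Kolmogorov inequality (cf.\ \cite{BN}). Therefore $|d|^2A_*^2\le\frac23\varepsilon|d|U/\mu+O(\sqrt\varepsilon)$, that is, $\varepsilon U\ge\Gamma-O(U^{-1/2})$.
\end{proof}

\section{Numerical Example}\label{sec:ex}

Consider Case 4 of \cite[Section 4]{PJX}. The shape is a square of side $2$ m, and the bases are at $(0,0)$, $(3,0)$, $(3,2)$ and $(0,2)$. Manipulators 1--3 are AP and manipulator 4 is PA. In SI units, all have $L_1=0.3$, $L_2=0.5$, $K=5$ and $(\alpha_1,\alpha_2,\alpha_3)\approx(0.1350,0.1078,0.0917)$, so Assumption \ref{ass} holds. The numerical search in \cite{PJX} found no reachable square.

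Take the square with vertices $(0.48,0.44)$, $(2.48,0.44)$, $(2.48,2.44)$ and $(0.48,2.44)$. Its last vertex lies on $\mathcal H_4$, the circle of radius $0.5$ about $(0,2.3)$. For the other vertices we obtain the values below. They come from the closed-form expressions, not from a simulation.
\[
\begin{array}{c|cccc}
\text{manipulator}&|x-c|^2\ (\mathrm m^2)&q_2^\rf\ (\mathrm{rad})&A_*\ (\mathrm{rad/s})&\Gamma\ (\mathrm{N\,m^2})\\\hline
1&0.424&1.287&17.5&17.2\\
2,\,3&0.464&1.145&14.0&9.9
\end{array}
\]
All three satisfy \eqref{vib}, so Theorem \ref{thm:control} applies to this group, which has no fully-actuated member. The required torques are large. For manipulator 1, the leading term $\Gamma/U$ is $1.7$ cm at $U=1000$ N\,m. By Theorem \ref{thm:sharp}, no other controller improves this term at the given configuration. Softer springs do, since $\Gamma$ is proportional to $K$.

\section{Conclusion}\label{sec:con}

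For generic two-link manipulators with flexible joints and bounded energy, no controller with bounded torques brings four underactuated agents into exact formation, even a moving one. With unbounded torques the limit of three persists for PA manipulators. Any number of AP manipulators can join when the shape fits in their holdable spaces, and beyond three underactuated agents the best error is then generically of order $1/U$.

Our controller is local, uses the model, and requires neighbors to exchange virtual positions. For prescribed mechanical parameters we proved the lower bound with six agents, and we do not know whether four suffice. We also do not know whether the bound for PA manipulators can be made independent of the energy.

\appendix

\section{Proof of Lemma \ref{lem:ident}}\label{appA}

We continue the motion to complex times and parameters. The passive equation excludes singularities there, and this forces the joint velocities to be independent of the parameter.

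\emph{Step 1: complexification.}
Choose a real $t_0$ with $\dot x(t_0)\ne0$ and $\sin q_2(0,t_0)\ne0$. Let $D\subset\C$ be a disc about $t_0$ on which $x$ and $\overline x$ have holomorphic extensions $x^+$ and $x^-$ with nonvanishing derivatives. Let $\mathcal V\subset\C^9$ be the Zariski closure of the arc
\[
s\mapsto\big(c,\overline c,L_1,L_2,\alpha_1,\alpha_2,\alpha_3,K,\sin q_2(s,t_0)\big).
\]
It is irreducible because the arc is analytic. Write its points as $\varpi=(c^+,c^-,\dots,\mathsf S_0)$. Remove the singular points, the points with $L_1L_2(L_1^2-L_2^2)\mathsf S_0=0$, and the points that violate Assumption \ref{ass}. What remains is a Zariski open subset $\mathcal V^\circ$, which is a connected complex manifold. It contains the points of the arc for all $s$ outside a discrete set.

Put $X=x^+-c^+$ and $Y=x^--c^-$. With $z_k=e^{\jj\theta_k}$, the kinematics read $L_1z_1+L_2z_2=X$ and $L_1/z_1+L_2/z_2=Y$. Their solutions are
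\begin{equation}\label{inv}
\begin{gathered}
\mathsf C=\frac{XY-L_1^2-L_2^2}{2L_1L_2},\qquad\mathsf S^2=1-\mathsf C^2,\qquad w=\frac{z_2}{z_1}=\mathsf C+\jj\mathsf S,\\
z_1=\frac{X}{L_1+L_2w}=\frac{L_1+L_2/w}{Y}.
\end{gathered}
\end{equation}
Here $\mathsf C$ and $\mathsf S$ stand for $\cos q_2$ and $\sin q_2$. For every $\varpi\in\mathcal V^\circ$ we have $1-\mathsf C(\varpi,t_0)^2=\mathsf S_0^2\ne0$, so $XY(1-\mathsf C^2)$ does not vanish identically in $t$.

Let $E$ be the time derivative of the left side of \eqref{AP} or \eqref{PA}. It involves only $\mathsf C$, $\mathsf S$, the functions $\dot\theta_k=\dot z_k/(\jj z_k)$ and their derivatives. On the two solutions \eqref{inv} it takes the values $E_\pm=E_0\pm\mathsf SE_1$. Here $E_0,E_1$ are rational in $\varpi$, in $x^\pm$ and in the derivatives of $x^\pm$, with denominators that are powers of $L_1L_2XY(1-\mathsf C^2)$. The product $E_+E_-=E_0^2-(1-\mathsf C^2)E_1^2$ vanishes along the arc for real $t$. Its numerator is polynomial in $\varpi$ and holomorphic in $t$, so
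\begin{equation}\label{norm}
E_+E_-=0\quad\text{on }\mathcal V^\circ\times D.
\end{equation}

\emph{Step 2: absence of singularities.}
Fix $\varpi\in\mathcal V^\circ$ and $t_1\in D$, and put $\tau=t-t_1$. The solutions \eqref{inv} are Laurent series in $\tau^{1/2}$, and $w(t_1)$ is finite and nonzero. We claim that if a solution satisfies $E=0$, then $z_1,z_2$ are holomorphic and nonzero at $t_1$.

Suppose first that $z_1$ has order $n\ne0$. By \eqref{inv}, $w(t_1)=-L_2/L_1$ if $n>0$, and $w(t_1)=-L_1/L_2$ if $n<0$. As $L_1^2\ne L_2^2$, we have $w(t_1)\ne\pm1$, so $w$ is holomorphic at $t_1$. Moreover, only one of $L_1+L_2w$ and $L_1+L_2/w$ vanishes there. The zeros of $X$ and $Y$ are simple, so $n=\pm1$ and $w(t_1)^n=-L_2/L_1$. Thus $\dot\theta_k=-\jj n/\tau+O(1)$ for $k=1,2$. The coefficient of $\tau^{-2}$ in \eqref{AP} is
\[
\jj n(\alpha_2+\alpha_3w^n)=\jj n\big(\alpha_2-\alpha_3L_2/L_1\big),
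\]
and in \eqref{PA} it is
\[
\jj nM_{11}=\jj n\big(\alpha_1+\alpha_2-\alpha_3(L_1^2+L_2^2)/(L_1L_2)\big).
\]
The spring term is at most logarithmic. Both coefficients are nonzero by Assumption \ref{ass}, so $E$ has a triple pole, a contradiction.

Hence $\theta_1,\theta_2$ are power series in $\tau^{1/2}$. Suppose that they contain a non-integer exponent. Let $m$ be the least one, with coefficient vector $(b_1,b_2)\ne0$. Branching requires $w(t_1)=\pm1$. The coefficient of $\tau^m$ in $X$ is zero, so $L_1b_1\pm L_2b_2=0$. As observed after Assumption \ref{ass}, $\eta$ takes a nonzero value $\eta_b$ on the velocity $(\dot\theta_1,\dot\theta_2)=(b_1,b_2)$. In the passive equation, the acceleration terms contribute $m(m-1)\eta_b\tau^{m-2}$, and every other non-integer exponent is at least $m-1$. Again $E\ne0$. This proves the claim.

\emph{Step 3: a global branch.}
By \eqref{norm}, for each $(\varpi,t_1)$ one of the two solutions satisfies $E=0$ near $t_1$. By Step 2, all zeros of $1-\mathsf C(\varpi,\cdot)^2$ in $D$ have even order. This function therefore has a unique holomorphic square root $\mathsf S(\varpi,\cdot)$ on $D$ with value $\mathsf S_0$ at $t_0$. The root is locally bounded, and its Taylor coefficients at $t_0$ are holomorphic in $\varpi$. So it is holomorphic on $\mathcal V^\circ\times D$. Along the arc it equals $\sin q_2$.

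With this root, $E_+$ and $E_-$ are meromorphic on a connected manifold, so one of them vanishes identically. If $E_-$ does, then $E_+=2E_0$ is rational in $\varpi$ and vanishes along the arc. Thus $E_+\equiv0$ in either case. By Step 2, the corresponding $z_k(\varpi,\cdot)$ are holomorphic and nonzero on $D$. They are jointly holomorphic in $(\varpi,t)$, by Cauchy's formula in $t$ over small circles on which $XY\ne0$.

\emph{Step 4: independence of the parameter.}
Fix $t\in D$. The function $z_k(\varpi,t)/z_k(\varpi,t_0)$ has the single-valued holomorphic logarithm $\int_{t_0}^t\dot z_k/z_k$ on $\mathcal V^\circ$. The kinematics give
\[
L_1Yz_1^2-(XY+L_1^2-L_2^2)z_1+L_1X=0,
\]
whose coefficients never vanish together, and there is a symmetric equation for $z_2$. So on any smooth connected algebraic curve in $\mathcal V^\circ$, the ratio extends meromorphically to the compactification. Having a single-valued logarithm, it has no zero or pole at the added points, and it is constant. Such curves pass through every point of $\mathcal V^\circ$ in every tangent direction. Hence the ratio is constant on $\mathcal V^\circ$.

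Along the arc, this means that $e^{\jj\theta_k(s,t)}=\lambda_k(s)e^{\jj\theta_k(0,t)}$ with $|\lambda_k(s)|=1$. The equality of the paths becomes
\[
a_0+a_1e^{\jj\theta_1(0,t)}+a_2e^{\jj\theta_2(0,t)}=0,\qquad a_0=c(s)-c(0),\quad a_k=L_k(s)\lambda_k(s)-L_k(0).
\]
Thus $|a_1+a_2e^{\jj q_2(0,t)}|$ is constant. Since $q_2$ is not constant, $a_1a_2=0$. Since neither $\theta_k$ is constant, it follows that $a_0=a_1=a_2=0$. Therefore $c(s)=c(0)$ and $L_k(s)=L_k(0)$. \qed

\section{Proof of Lemma \ref{lem:types}}\label{appB}

We first justify the use of dimensions. A motion can be restricted to a short interval with rational endpoints on which $\sin q_2$ vanishes identically or nowhere. There it is obtained from $(P,x(t))$ by one of countably many branches of
\[
q_2=\pm\arccos\frac{|x-c|^2-L_1^2-L_2^2}{2L_1L_2}\pmod{2\pi},\qquad\theta_1=\arg\frac{x-c}{L_1+L_2e^{\jj q_2}}.
\]
For a fixed interval and branch, the passive equation and the type are first-order conditions on restricted analytic functions. They define a globally subanalytic set of parameters \cite{DM}, which we call a \emph{piece}. The same holds jointly in the parameter and the path when the path ranges over an analytic family on a compact box.

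(a) A motion of type 0 has $q^{\rm u}=0$, and its state is the constant active angle.

For type 1, take as states the constant angle, a moving angle and its velocity. When $\theta_1$, $\theta_2$ or $q_2$ is constant, the coefficient of the acceleration in the passive equation is, respectively,
\[
\alpha_2,\quad\alpha_3\cos q_2,\quad M_{12}\quad\text{(AP)};\qquad\qquad M_{12},\quad\alpha_1+\alpha_3\cos q_2,\quad M_{11}\quad\text{(PA)}.
\]
It is nonzero on a subinterval, except for an AP manipulator with $q_2$ constant and $M_{12}=0$. In that case $q_2\ne0$ and $\alpha_3\dot\theta_1^2\sin q_2=-Kq_2$. The motion then solves $\ddot\theta_1=0$, $\dot q_2=0$, which again has three states.

For type 2, restrict to a subinterval where $\cos q_2\ne0$. The defining relation and \eqref{AP} determine $\ddot\theta_1$ and $\ddot\theta_2$ from the five states $(q,\dot q,\kappa)$.

(b) Given the path and $(c,L_1,L_2)$, the functions $\theta_1,\theta_2$ are determined up to countably many choices.

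For type 1, the path is an arc of a circle, whose centre $c_0$ and radius $r_0$ it determines. If $q_2$ is constant, then $c=c_0$. Otherwise $\{L_1,L_2\}=\{r_0,|c-c_0|\}$. Either way, this imposes two conditions. For PA, \eqref{PA} further determines $\beta$ from the other parameters. For AP, \eqref{AP} determines $K$ unless $q_2\equiv0$, and in that case $L_1+L_2=r_0$. So the codimension is at least $3$.

For types 2 and 3, we claim that $(c,L_1,L_2)$ takes finitely many values on each piece. Otherwise the piece contains an analytic arc along which this triple is not constant. As $\sin q_2\ne0$ on the piece, the corresponding $q(s,t)$ is analytic, and this contradicts Lemma \ref{lem:ident}. We thus have four conditions. For type 2, \eqref{AP} also determines $K$, which makes five. For an AP motion of type 3, the functions multiplying $\alpha_3$ and $K$ in \eqref{AP} are linearly independent, so $\alpha_2$ determines both. For a PA motion of type 3, the functions $\theta_1$ and $1$ are linearly independent, so \eqref{PA} determines $K$ and $\beta$ from $(\alpha_1,\alpha_2,\alpha_3)$. In both cases the codimension is at least $6$.

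(c) For types 2 and 3, and for type 1 with $q_2$ constant, the proof of (b) leaves countably many values of $c$. Suppose that $\theta_1$ or $\theta_2$ is constant. For PA, $c$ lies on a circle and determines $\beta$ up to countably many choices, so the codimension is at least $2$. For AP, the path determines the moving angle modulo $2\pi$. At a fixed time, the left side of \eqref{AP} is then an analytic function of the constant angle. It is unbounded because $K>0$, so its zeros are isolated. This again leaves countably many values of $c$. \qed

\end{document}
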